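# The Price of Not Knowing the Prior: Local Statistic Maximal Leakage in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage (SML) bounds, for all priors at once, what a release reveals about one known secret. We ask how much accuracy this prior-independence costs. We compare a prior-free mechanism with the best mechanism that knows the prior and meets a hard accuracy constraint. The worst log-ratio of the attacker's two success probabilities is exactly a local version of SML, which satisfies composition and post-processing. For data in $\mathbb R^d$ accompanied by an $s$-valued secret, we determine the least distortion at local leakage $\epsilon\le1/2$ up to universal constants, for every symmetric convex accuracy constraint and every distortion norm. The answer is a variational formula involving Fisher information of order $2+\log s$. The same formula gives the optimal error of $(\epsilon,\epsilon/s)$-differential privacy on $\mathbb R^d$, which is thereby characterized for every symmetric sensitivity body and every norm, uniformly in $\delta\le\epsilon/2$. For local SML, correlated Gaussian noise is within a factor $O(\log^2 2d)$ of optimal. For $\ell_p$ norms we evaluate the formula up to constants.

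## I. Introduction

A data holder wants to publish accurate data while hiding one known secret. If the joint distribution of the data and the secret is available, the mechanism can be tailored to it [2]–[4]. Usually it is not. Wang, Lin and Fanti [1] therefore asked for a privacy measure that

1. does not depend on a prior,
2. takes the known secret into account, and
3. satisfies composition and post-processing.

They proposed statistic maximal leakage (SML). Their aim was to learn whether these requirements are compatible with useful releases, and they left mechanism design on continuous spaces open.

SML compares a release with releasing nothing. Any budget below $\log2$ forces two inputs with different secrets to have overlapping output distributions, however far apart the inputs are. The distortion then scales with the diameter of the data space. But this is not a cost of prior-independence: under a prior supported on two distant points, *every* accurate mechanism reveals the secret, including one that knows the prior.

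We isolate the part of the cost that is due to not knowing the prior. We ask for one mechanism that, under every prior, hides the secret almost as well as the best accurate mechanism designed for that prior. Our contributions are as follows.

- *Formulation and properties.* The regret of a mechanism in this comparison equals its largest SML on a set of inputs that share an accurate output (Thm. 1). This *local SML* has all three properties.
- *Optimal tradeoff.* Consider data in $\mathbb R^d$ with an $s$-valued secret, and regret $\epsilon\le1/2$. For any symmetric convex accuracy constraint and any norm, we determine the least distortion up to universal constants (Thm. 2). It has the same order as the least error of $(\epsilon,\epsilon/s)$-differential privacy (DP). An order-optimal mechanism adds independent noise and uses nothing about the secret except $s$.
- *Mechanisms.* In the same setting, Gaussian noise is optimal up to $O(\log^22d)$ (Thm. 3). This also gives a finite-dimensional formula for the error of DP, with a loss that does not depend on $\delta$.
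- *Explicit prices.* Let accuracy and distortion be measured in the same norm, and put $\kappa=\min\{d,2+\log s\}$. Up to constants, prior-independence multiplies the distortion by a factor between $\sqrt{d\kappa}/\epsilon$ and $d/\epsilon$. We find its order for every $\ell_p$ (Thm. 4). For the tabular model of [1] with $d$ categories it is of order $d/\epsilon$, under mild size conditions and until the distortion saturates (Prop. 1).

## II. Related Work

### A. Information-Theoretic Measures

SML is a secret-specific relative of maximal leakage [5]. Optimal mechanisms for maximal leakage and its variants are known under hard distortion [6], under Hamming distortion [7], and among one-dimensional additive noises [8]. These works bound absolute leakage. The impossibility results in [9], [10] show that absolute guarantees against arbitrary background knowledge conflict with utility, and they motivate relative guarantees such as ours.

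### B. Indistinguishability-Based Measures

Metric DP can be interpreted through an attacker who already knows a small set containing the input [11]. The proof of Thm. 1 uses the same idea. It is also known that DP noise hides the difference between distributions that are close in transport distance [12], [13]. These are precursors of the easy direction of Thm. 2. The main content of that theorem is the converse.

For general sensitivity bodies, the Euclidean error of pure DP is characterized up to polylogarithmic factors in $d$ [14], [15]. For approximate DP, the characterizations in [16]–[18] treat $\ell_p$ error with $p\ge2$ and leave a gap of at least $\sqrt{\log(1/\delta)}$. The sharp dependence on $\delta$ is known in special cases, notably the cube [19]–[21]. We know of no earlier characterization for general bodies and norms that is uniform in $\delta$.

Fisher information of order two has been used to design privacy noise [22], [23]. For $s=2$, our $\ell_p$ prices have the same order in $d$ as the separation moduli of random partitions [24].

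## III. Notation and Problem Setting

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants only. For finite measures, $\int\mu$ is the total mass and $\bigvee_i\mu_i$ is the least upper bound. On $\mathbb R^d$, $\mu_v$ is the translate of $\mu$ by $v$, so that $f_v(y)=f(y-v)$ for a density $f$. We write $|A|$ for volume, or for cardinality when $A$ is a finite set.

The data is a parameter $\theta$ in a standard Borel space $\mathbf\Theta$, and the secret $\mathfrak g(\theta)$ takes countably many values. A mechanism $\mathcal M$ is a Markov kernel with output law $\mathcal M_\theta$. Under a prior $\pi$, let $V_\pi(\mathcal M)$ be the largest probability with which an attacker who knows $\pi$ and $\mathcal M$ can guess $G=\mathfrak g(\Theta)$ from the output.

### A. Utility

For each possible release $y$, let $\mathbf B_y\subseteq\mathbf\Theta$ be the set of inputs for which $y$ is acceptable, for example a ball around $y$. We take this relation to be measurable. A mechanism $\mathcal N$ is *accurate* if, for every $\theta$, its output $Y$ satisfies $\theta\in\mathbf B_Y$ almost surely. We assume that an accurate mechanism exists.

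A data holder who knows $\pi$ can approach $V^*_\pi=\inf_{\mathcal N\text{ accurate}}V_\pi(\mathcal N)$. The *regret* of an arbitrary mechanism is
$$\mathrm{Reg}(\mathcal M)=\sup_\pi\log\frac{V_\pi(\mathcal M)}{V_\pi^*}.$$
As in [1], the *distortion* of $\mathcal M$ is its expected error on the worst input.

## IV. Local Statistic Maximal Leakage

By [1, Prop. 1], SML is the supremum of $\log\int\bigvee_{\theta\in T}\mathcal M_\theta$ over finite sets $T$ of inputs with distinct secrets. We define *local SML* by restricting these sets:
$$\Pi^{\rm loc}_{\mathcal M,\mathfrak g}=\sup_y\ \sup_{\substack{T\subseteq\mathbf B_y\text{ finite}\\ \mathfrak g\text{ injective on }T}}\log\int\bigvee_{\theta\in T}\mathcal M_\theta .$$
Taking $\mathbf B_y=\mathbf\Theta$ recovers SML.

**Theorem 1 (Operational meaning and properties).** *Every mechanism satisfies $\mathrm{Reg}(\mathcal M)=\Pi^{\rm loc}_{\mathcal M,\mathfrak g}$. Post-processing cannot increase this quantity. If mechanisms are run in sequence, and the $i$th has local SML at most $\epsilon_i$ for every value of the earlier outputs, then the joint release has local SML at most $\sum_i\epsilon_i$.*

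(Proof in App. A.) Thus a whole sequence of releases competes with a single prior-aware release.

The guarantee also applies to competitors that are accurate only with probability $1-\eta$ on each input, which by Markov's inequality covers expected distortion constraints. Such a competitor dominates $1-\eta$ times an accurate mechanism, so the regret against it grows by at most $\log\frac1{1-\eta}$.

## V. Mechanism Design

### A. Setup

Let $\mathbf\Theta=[s]\times\mathbb R^d$ and $\mathfrak g(g,x)=g$. The prior may correlate the secret $g$ with the data $x$ in any way. Fix an origin-symmetric convex body $\mathbf K\subset\mathbb R^d$ and a norm $\|\cdot\|$. They need not be related. Set
$$\mathbf B_y=[s]\times(y+\mathbf K),\qquad r=\max_{v\in\mathbf K}\|v\|.$$

Let $\Delta_{\rm loc}(s,\epsilon)$ be the infimum of $\sup_{g,x}\mathbb E\|\mathcal M(g,x)-x\|$ over all mechanisms with regret at most $\epsilon$. These mechanisms may read the secret and need not be additive.

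A mechanism on $\mathbb R^d$ is *$(\epsilon,\delta)$-DP for $\mathbf K$* if $\mathcal M_x(E)\le e^\epsilon\mathcal M_{x'}(E)+\delta$ for all events $E$ whenever $x-x'\in\mathbf K$. Let $\Delta_{\rm DP}(\epsilon,\delta)$ be the infimum of the distortion over such mechanisms.

### B. Mechanism Definition

Let $Z$ have a density $f\in W^{1,1}(\mathbb R^d)$. Its *score* is $\xi=-\nabla f(Z)/f(Z)$, and we write $\xi_v=\langle v,\xi\rangle$. For real $k\ge2$, define
$$I_k(f)=\sup_{v\in\mathbf K}\big(\mathbb E|\xi_v|^k\big)^{1/k},\qquad \sigma_k=\inf_f\ \mathbb E\|Z\|\cdot I_k(f).$$
Here $I_k^k$ is the Fisher information of order $k$ in the worst direction of $\mathbf K$. The product does not change when $Z$ is rescaled.

Our mechanism takes $k=2+\log s$ and a near-minimizer $f$, scaled so that $I_k(f)=\epsilon/(2e)$. It releases $x+Z$.

### C. Privacy-Utility Tradeoffs

**Theorem 2 (Optimal tradeoff).** *For every $d$, every $\mathbf K$, every norm, every integer $s\ge2$ and every $0<\epsilon\le1/2$,*
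$$\Delta_{\rm loc}(s,\epsilon)\ \asymp\ \Delta_{\rm DP}(\epsilon,\epsilon/s)\ \asymp\ \frac{\sigma_{2+\log s}}{\epsilon}.$$
*Both distortions are at most $2e\,\sigma_{2+\log s}/\epsilon$. Moreover, $\sigma_k\le\sigma_{2k}\le\sqrt6\,\sigma_k$ for all $k\ge2$. Hence $\Delta_{\rm DP}(\epsilon,\delta)\asymp\sigma_{2+\log(\epsilon/\delta)}/\epsilon$ for all $0<\delta\le\epsilon/2$.*

(Proof in App. B.) The equivalence concerns optimal distortions, and it fails for individual mechanisms. For example, uniform noise on a long interval has small local SML for every $s$, but it is not DP for very small $\delta$.

The proof therefore builds a new noise. Local SML controls one enlargement of the noise by $s$ shifts. Petridis's argument for sumsets [25] extracts a set on which all repeated enlargements are controlled, and a discounted sum of these enlargements is DP. A smoothing argument then passes from finite shifts to derivatives.

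The infimum over densities can be replaced by one over matrices at a logarithmic cost. Let $W$ be standard Gaussian in $\mathbb R^d$. Define two norms on $d\times d$ matrices,
$$\alpha(U)=\big(\mathbb E\|UW\|^2\big)^{1/2},\qquad\beta(U)=\sup_{S\subset\mathbf K,\ |S|\le s}\Big(\mathbb E\max_{v\in S}\langle v,UW\rangle^2\Big)^{1/2},$$
and let $\gamma_s=\min_{T\text{ invertible}}\alpha(T)\beta(T^{-\top})$.

**Theorem 3 (Gaussian mechanism).** *Under the assumptions of Thm. 2, additive Gaussian noise achieves regret at most $\epsilon$ with distortion at most $\gamma_s/\epsilon$, and*
$$\frac{\gamma_s}{\log^2(2d)}\ \lesssim\ \sigma_{2+\log s}\ \lesssim\ \gamma_s .$$

(Proof in App. C.) Up to a factor $\log^2(2d)$, the parameter $\delta$ thus affects the error of DP only through the Gaussian width of $\epsilon/\delta$ points of the sensitivity body. The Gaussian noise of Thm. 3 need not itself be DP at these parameters. The DP noise is supplied by Thm. 2.

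**Theorem 4 (Price of prior-independence).** *Let $\mathbf K$ be the ball of radius $r$ in the distortion norm. Let $s\ge2$, $0<\epsilon\le1/2$ and $\kappa=\min\{d,2+\log s\}$. For every norm,*
$$\frac{\sqrt{d\kappa}}\epsilon\ \lesssim\ \frac{\Delta_{\rm loc}(s,\epsilon)}r\ \lesssim\ \frac d\epsilon .$$
*For the $\ell_p$ norm, with constants independent of $p$,*
$$\frac{\Delta_{\rm loc}(s,\epsilon)}r\asymp\frac1\epsilon\begin{cases}d^{1/p}\kappa^{1-1/p},&1\le p\le2,\\ \sqrt{d\kappa},&2\le p\le\infty.\end{cases}\tag{1}$$

(Proof in App. D.) A mechanism that must serve all secrets must serve every $s$, so its price is of order $d/\epsilon$ in every norm. Knowing the secret saves a factor of order $\sqrt{d/\kappa}$ in $\ell_p$ for $p\ge2$. No norm allows a larger saving, and $\ell_1$ allows only a constant.

The same answer holds when the secret is a statistic of the released data.

**Corollary 1.** *Let $\theta=(\theta_0,x)\in\mathbb R^{1+d}$ with $d\ge1$, and let $\mathfrak g(\theta)=\lfloor\tau\theta_0\rfloor$ for some $\tau>0$. Measure distortion in $\ell_p$, and let $\mathbf B_y$ be the $\ell_p$ ball of radius $r$ around $y$. For $0<\epsilon\le1/2$, the least distortion at regret $\epsilon$ is given by (1) with $s=1+\lceil r\tau\rceil$.*

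(Proof in App. D.)

### D. Tabular Data

In the model of [1], inputs and outputs are normalized histograms of $\tau$ records over $d$ categories. The secret is the first entry, and distortion is total variation (TV) distance. Let $\mathbf B_y$ be the TV ball of radius $r$ around $y$.

**Proposition 1.** *If $\tau\ge d\ge4$, $r\ge2/\tau$ and $0<\epsilon\le1/2$, then the least distortion at regret $\epsilon$ is $\asymp\min\{1,dr/\epsilon\}$.*

(Proof in App. E.)

## VI. Conclusion and Discussion

Local SML keeps the three properties sought in [1], and it is the exact cost in privacy of not knowing the prior. In the model of §V-A, its optimal distortion scales with the accuracy of the competitor and agrees with that of approximate DP up to constants. This gives $\delta$ an operational meaning: $\epsilon/\delta$ is the number of secret values being protected.

*Constants and range.* The lower-bound constant in Thm. 2 is very small, and we have not optimized it. We do not treat $\epsilon>1/2$, and we make no claim about computing $\sigma_k$ or $\gamma_s$ efficiently.

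*Restricted domains and priors.* The upper bounds hold on any subset of $\mathbb R^d$. The general lower bounds use the whole space and all priors. The price may be much lower for a class of smooth priors, and finding it is a natural next problem.

## Appendix A. Proof of Theorem 1

Let $T\subseteq\mathbf B_y$ be finite with distinct secrets, and let $\pi$ be uniform on $T$. An accurate mechanism may output $y$ on all of $T$, so $V_\pi^*=1/|T|$. Since $V_\pi(\mathcal M)=|T|^{-1}\int\bigvee_{\theta\in T}\mathcal M_\theta$, the regret is at least $\Pi:=\Pi^{\rm loc}_{\mathcal M,\mathfrak g}$.

Conversely, fix a prior, an accurate $\mathcal N$ with output $Y$, and an attack on $\mathcal M$. Let $u(\theta)$ be the success probability of the attack on input $\theta$. For each $T$ as above, the correct guesses are distinct, so $\sum_{\theta\in T}u(\theta)\le e^\Pi$. Given $Y=y$, the input lies in $\mathbf B_y$. Therefore
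$$\mathbb E[u(\Theta)\mid Y=y]\le\max_g\mathbb P(G=g\mid y)\sum_g\ \sup_{\theta\in\mathbf B_y:\ \mathfrak g(\theta)=g}u(\theta)\le e^\Pi\max_g\mathbb P(G=g\mid y),$$
where empty suprema are zero. Averaging over $Y$ gives $V_\pi(\mathcal M)\le e^\Pi V_\pi(\mathcal N)$.

The other claims follow as in [1], one set $T$ at a time. For a kernel $P$, we have $\bigvee_\theta(\mathcal M_\theta P)\le(\bigvee_\theta\mathcal M_\theta)P$. For two successive releases, every joint law is dominated by $(\bigvee_\theta\mathcal M_\theta)(dz)\,(\bigvee_\theta\mathcal M'_{\theta,z})(dz')$, which has mass at most $e^{\epsilon_1+\epsilon_2}$. Induction handles longer sequences. ∎

## Appendix B. Proof of Theorem 2

Put $k=2+\log s$. We call a noise law $\mu$ $(\epsilon,\delta)$-DP for $\mathbf K$ if adding it is so. This means that $\int(\mu_v-e^\epsilon\mu)_+\le\delta$ for all $v\in\mathbf K$. The *size* of a noise is $\mathbb E\|Z\|$. Balls are centered at the origin and taken in $\|\cdot\|$.

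### A. Upper bounds

Let $I_k(f)=\epsilon/(2e)$, let $v\in\mathbf K$, and put $u(t)=\int_Ef_{tv}$ for an event $E$. Since $s^{1/k}\le e$, we have $u^{1-1/k}\le e(u+1/s)$, as one sees by separating the cases $u\ge1/s$ and $u<1/s$. Hölder's inequality gives
$$|u'|\le I_k(f)\,u^{1-1/k}\le\tfrac\epsilon2(u+1/s).$$
Hence $u(1)+1/s\le e^{\epsilon/2}(u(0)+1/s)$. So $f$ is $(\epsilon/2,(e^{\epsilon/2}-1)/s)$-DP, and in particular $(\epsilon,\epsilon/s)$-DP. For any $s$ points $v_i\in\mathbf K$, it follows that
$$\int\max_if_{v_i}\le e^{\epsilon/2}+(e^{\epsilon/2}-1)\le e^\epsilon .$$
This proves both upper bounds.

### B. Reduction to bounded additive noise

For a noise law $\nu$, define
$$\Lambda_j(\nu)=\sup\Big\{\int\bigvee_{v\in S}\nu_v-1:\ 0\in S\subset\mathbf K,\ |S|\le j\Big\}.$$
Then $\Lambda_2(\nu)=\sup_{v\in\mathbf K}\mathrm{TV}(\nu,\nu_v)$. Convolution with a probability measure does not increase $\Lambda_j$.

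**Lemma 1.** *Suppose that a mechanism has distortion at most $R$, and that it has regret at most $\epsilon$ or is $(\epsilon,\epsilon/s)$-DP. Then some noise $\nu$ of size at most $R$ has $\Lambda_s(\nu)\le3\epsilon$ and $\Lambda_2(\nu)\le2/3$. Moreover, $r\le54\epsilon R$.*

*Proof.* We average over translations, as in [15], [17]. Regard a DP mechanism as one that ignores the secret. Take at most $s$ inputs with distinct secrets and with data $x+v_i$, where $v_1=0$ and $v_i\in\mathbf K$.

The least upper bound of their output laws has mass at most $e^\epsilon$ in the regret case, and at most $e^\epsilon+\epsilon$ in the DP case. Both numbers are below $1+3\epsilon$. Each law is within TV distance $e^{1/2}-1$ of the first in the regret case, and within $1-\frac34e^{-1/2}$ in the DP case. Both numbers are below $2/3$.

Let $G$ be uniform on $[s]$, and let $X$ be independent and uniform on a large cube. Let $\nu$ be the law of $\mathcal M(G,X)-X$. By convexity, the laws of $\mathcal M(G+i,X+v_i)-X$, with secrets taken modulo $s$, obey the same two bounds. They differ from $\nu_{v_i}$ in TV by at most $\mathrm{TV}(X,X+v_i)$. This tends to zero uniformly on $\mathbf K$ as the cube grows, which proves the first claim.

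Let $j=\max\{1,\lfloor2/(9\epsilon)\rfloor\}\ge1/(9\epsilon)$ and $v\in\mathbf K$. The triangle inequality gives $\mathrm{TV}(\nu,\nu_{jv})\le2/3$. Integrate $\|jv\|\le\|y\|+\|y-jv\|$ against $\nu\wedge\nu_{jv}$ to obtain $j\|v\|/3\le2R$. ∎

**Lemma 2.** *If $\nu$ has size at most $R$, then some density $f$ supported in the ball of radius $3R$ satisfies, for all $j$,*
$$\Lambda_j(f)\le2\Lambda_j(\nu)+(1+\Lambda_j(\nu))\,r/R .$$

*Proof.* Let $w(y)=(1-\|y\|/(2R))_+$, so that $\int w\,d\nu\ge1/2$. For $0\in S\subset\mathbf K$ with $|S|\le j$,
$$\int\bigvee_{v\in S}(w\nu)_v\le\int\Big(w+\frac r{2R}\Big)\bigvee_{v\in S}\nu_v\le\int w\,d\nu+\Lambda_j(\nu)+\frac r{2R}(1+\Lambda_j(\nu)).$$
Normalize $w\nu$, and convolve it with the uniform law on the ball of radius $R$. ∎

### C. From leakage to differential privacy

**Lemma 3.** *Let $f$ be a density supported in the ball of radius $R$. Let $m,n\ge1$ be integers, let $\eta>0$, and suppose that $1+\Lambda_{(m+1)^n}(f)<e^{n\eta}$. Then some noise of size at most $R+r+r/\eta$ is $(2\eta,\,2(e^\eta-1)/m)$-DP for $\mathbf K/n$.*

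*Proof.* Put $J=\lfloor\log(m+1)/\eta\rfloor$. Consider the probability measures that obey the stated size bound and are supported in the closed ball of radius $R+r+Jr$. They form a convex, weakly compact set. On this set, $\mu\mapsto\int(\mu_v-e^{2\eta}\mu)_+$ is convex and lower semicontinuous, being a supremum over continuous test functions with values in $[0,1]$.

By the minimax theorem [26], it suffices to fix a finitely supported distribution $\rho$ on $\mathbf K/n$ and find one such $\mu$ with
$$\mathbb E_{v\sim\rho}\int(\mu_v-e^{2\eta}\mu)_+\le\frac{2(e^\eta-1)}m.\tag{2}$$
Let $S=\{0,v_1,\dots,v_m\}$ with independent $v_i\sim\rho$, and let $S_1,S_2,\dots$ be independent copies of $S$. For bounded Borel sets $A$, define
$$F(A)=\mathbb E|A+S|-e^\eta|A|.$$

*Step 1: some $U$ in the ball of radius $R+r$ has $F(U)<0$.* Suppose not. Applying $F\ge0$ repeatedly to a level set $A=\{f>t\}$ gives $\mathbb E|A+S_1+\dots+S_n|\ge e^{n\eta}|A|$. Integrating over $t>0$ yields
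$$\mathbb E\int\max_{v\in S_1+\dots+S_n}f_v\ge e^{n\eta}.$$
The sumset contains $0$, lies in $\mathbf K$, and has at most $(m+1)^n$ points. This contradicts the hypothesis.

*Step 2: a set that grows slowly at every step.* We adapt the argument of Petridis [25]. The function $F$ is translation invariant, submodular, and continuous with respect to the volume of the symmetric difference.

It attains its infimum $F_*$ over Borel subsets of $U$. Indeed, choose $X_i\subseteq U$ with $F(X_i)\le F_*+2^{-i}$. Submodularity gives $F(\bigcup_{i\ge j}X_i)\le F_*+2^{1-j}$, so $A=\limsup X_i$ is a minimizer. As $F(A)<0$, we have $|A|>0$.

For any bounded Borel set $X$ and vector $w$, submodularity and minimality give
$$F(X\cup(A+w))\le F(X)+F(A+w)-F(X\cap(A+w))\le F(X).$$
Adding translates one at a time shows that $F(A+D)\le0$ for every finite set $D$. Put $A_j=A+S_1+\dots+S_j$ and $a_j=\mathbb E|A_j|$. Then $a_{j+1}\le e^\eta a_j$ for all $j\ge0$.

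*Step 3: a fresh shift adds little volume.* Fix a set $X$, and adjoin $X+v_1,X+v_2,\dots$ to it in turn. The expected volumes added are nonincreasing, so the $(m+1)$st is at most the average of the first $m$. For an independent $v\sim\rho$, this gives
$$\mathbb E|(A_j+v)\setminus A_{j+1}|\le\frac{a_{j+1}-a_j}m\le\frac{e^\eta-1}m\,a_j.\tag{3}$$

*Step 4: the noise.* Let
$$h=\sum_{j=0}^Je^{-2\eta j}\,\mathbb E\mathbf 1_{A_j},\qquad b_j=e^{-2\eta j}a_j .$$
Then $\int h=\sum_{j\le J}b_j$ and $b_{j+1}\le e^{-\eta}b_j$. Pair term $j$ of $h_v$ with term $j+1$ of $e^{2\eta}h$. By (3),
$$\mathbb E_v\int(h_v-e^{2\eta}h)_+\le\frac{e^\eta-1}m\sum_{j<J}b_j+b_J .$$
Also $\int h\ge b_J\sum_{i=0}^Je^{\eta i}\ge b_J\,m/(e^\eta-1)$. Hence $\mu=h/\int h$ satisfies (2).

Finally, $A_j$ lies in the ball of radius $R+r+jr$. The mean of $j$ under weights proportional to $b_j$ is at most $1/(e^\eta-1)\le1/\eta$. This gives the required support and size. ∎

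### D. From differential privacy to Fisher information

The score of a sum of independent vectors is the conditional expectation of the score of one summand. Thus convolution does not increase $I_q$.

**Lemma 4.** *For $q\ge2$, $I_{2q}(\phi*\phi)\le\sqrt{3/2}\,I_q(\phi)$. Consequently $\sigma_{2q}\le\sqrt6\,\sigma_q$.*

*Proof.* Let $p=\phi*\phi\in W^{2,1}$, and let primes denote derivatives along $v\in\mathbf K$. The ratio $p''/p$ is the conditional expectation of the product of two independent copies of $\xi_v$. Hence $\int|p''|^qp^{1-q}\le I_q(\phi)^{2q}$.

We now integrate by parts in the manner of Lions and Villani [27]. For $t>0$, put $u=p'/(p+t)$. On almost every line parallel to $v$, the function $p'$ is absolutely continuous, integrable, and vanishes at infinity. On such a line,
$$\big(|u|^{2q-2}p'\big)'=(2q-1)|u|^{2q-2}p''-(2q-2)|u|^{2q}(p+t).$$
The line integral $H=\int|u|^{2q}(p+t)$ is finite. Integrating the identity and applying Hölder's inequality gives
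$$H\le\tfrac32\,H^{1-1/q}\Big(\int|p''|^q(p+t)^{1-q}\Big)^{1/q}.$$
Solve for $H$, integrate over the lines, and let $t\downarrow0$. This proves the first claim. The second follows because convolving $\phi$ with itself at most doubles the size. ∎

**Lemma 5.** *Let $m\ge1$ and $0<a\le5\cdot10^{-5}$. If a noise $\mu$ of size at most $R$ is $(a,2a/m)$-DP for $\mathbf K$, then $\sigma_{2+\log m}\lesssim aR$.*

*Proof.* Put $q=\max\{2,\frac16\log m\}$ and $\lambda=2\sigma_q/R$. We may assume $\lambda>0$. Choose $\phi$ of size $R$ with $I_q(\phi)\le\frac32\sigma_q/R$. Set $p=\phi*\phi$ and $\psi=\mu*p$. Lemma 4 gives $I_{2q}(\psi)\le I_{2q}(p)\le\lambda$. Since $\psi$ has size at most $3R$, the definition of $\sigma_q$ gives
$$I_q(\psi)\ge\lambda/6.\tag{4}$$
We show that (4) fails unless $\lambda\lesssim a$.

For $v\in\mathbf K$, the fundamental theorem of calculus yields
$$\partial_v\psi=(\mu-\mu_v)*p+\int_0^1(\mu-\mu_{tv})*\partial_vp\,dt .$$
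For $w\in\mathbf K$, the DP conditions at $w$ and $-w$ give $|\mu-\mu_w|\le2a\mu+b$, where $b$ is a measure of mass at most $4a/m$. Let $\xi$ be the score of $\psi$, and define
$$X=2a\Big(1+\frac{\mu*|\partial_vp|}\psi\Big),\qquad Y=(|\xi_v|-X)_+ .$$
With norms taken under $\psi$, we have
$$\|X\|_{L_q}\le2a(1+\lambda),\qquad\|Y\|_{L_1}\le\frac{4a(1+\lambda)}m,\qquad\|Y\|_{L_{2q}}\le\lambda .$$
The first bound is conditional Jensen. The second follows from the formula for $\partial_v\psi$ and the bound on $|\mu-\mu_w|$. The third follows from $Y\le|\xi_v|$.

Put $\zeta=a+a/\lambda$. Interpolating between $L_1$ and $L_{2q}$ and using (4), we obtain
$$\tfrac16\le2\zeta+(4\zeta/m)^{1/(2q-1)}.$$
Suppose that $\zeta\le10^{-4}$. The last term is then at most $(4\cdot10^{-4})^{1/3}<0.08$ if $q=2$, and at most $m^{-1/(2q)}=e^{-3}$ otherwise. Either case is a contradiction.

Hence $a/\lambda>5\cdot10^{-5}$, which says that $\sigma_q<10^4aR$. Since $2+\log m\le8q$, Lemma 4 finishes the proof. ∎

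### E. Lower bounds

Take $R$ and $\nu$ from Lemma 1. We must show that $\sigma_k\lesssim\epsilon R$. Let $\eta_0=2\cdot10^{-5}$.

*Case 1: $141\epsilon\le\eta_0$.* Lemma 2 and $r\le54\epsilon R$ give a density with $\Lambda_s\le141\epsilon$, supported in the ball of radius $3R$. Apply Lemma 3 with $n=1$, $m=s-1$ and $\eta=141\epsilon$. The resulting noise has size at most $3R+r+r/\eta\lesssim R$. Lemma 5 with $a=2\eta$, followed by Lemma 4, gives $\sigma_k\lesssim\epsilon R$.

*Case 2: $141\epsilon>\eta_0$.* Now it suffices to show that $\sigma_k\lesssim R$. For $v\in\mathbf K$, let $b=(\nu-\nu_{-v})_+$. Then $b\le\nu$, $\int b\le2/3$ and $\nu_v\le\nu+b_v$. Placing the shift on one factor $\nu$ gives, for $0\le i<N$,
$$\big(b^{*i}*\nu^{*(N-i)}\big)_v\le\nu^{*N}+\big(b^{*(i+1)}*\nu^{*(N-i-1)}\big)_v .$$
Iterating, $(\nu^{*N})_v\le N\nu^{*N}+(b^{*N})_v$. Therefore $1+\Lambda_j(\nu^{*N})\le N+j(2/3)^N$.

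Take $n=10^6$, $N=2n$ and $s'=\max\{s,2^n\}$. Then $\Lambda_{s'}(\nu^{*N})\le2n$: use the last inequality if $s'=2^n$, and use $\Lambda_s(\nu)\le3/2$ otherwise. The size of $\nu^{*N}$ is at most $NR$, and $r\le NR$. Lemma 2 gives a density $f$ in the ball of radius $3NR$ with
$$1+\Lambda_{s'}(f)\le6n+2<e^{20}=e^{n\eta_0}.$$
Apply Lemma 3 with $\eta=\eta_0$ and $m=\lfloor(s')^{1/n}\rfloor-1\ge1$. Then apply Lemma 5 to the body $\mathbf K/n$. We obtain $\sigma_{2+\log m}/n\lesssim R$. Since $k\le(n+1)(2+\log m)$ and $n$ is a universal constant, Lemma 4 gives $\sigma_k\lesssim R$.

The statement for general $\delta$ follows by rounding $\epsilon/\delta$ up and down and using Lemma 4. ∎

## Appendix C. Proof of Theorem 3

We keep $k=2+\log s$. The Gaussian case of the next lemma is Vitale's inequality [28].

**Lemma 6.** *Let $f$ be a Gaussian density, or a compactly supported log-concave $C^1$ density. For every finite set $S$,*
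$$\log\int\max_{v\in S}f_v\le\mathbb E\max_{v\in S}\xi_v .$$

*Proof.* Let $P$ be the convex hull of $S$. The function $(y,t)\mapsto\max_{w\in tP}f(y-w)$ is log-concave for $t\ge0$. Marginals of log-concave functions are log-concave [29], so its integral $H(t)$ over $y$ is log-concave. We have $H(0)=1$, and dominated convergence gives $H'(0^+)=\mathbb E\max_{v\in S}\xi_v$. Hence $\log H(1)\le H'(0^+)$. ∎

The noise $TW$ has score $T^{-\top}W$. By Lemma 6 its regret is at most $\beta(T^{-\top})$, and its size is at most $\alpha(T)$. Rescaling $T$ proves the first claim of Thm. 3. Thm. 2 then gives $\sigma_k\lesssim\gamma_s$.

**Lemma 7.** *There is a density $f$, obtained by convolution with a nondegenerate Gaussian, such that $(\mathbb E\|Z\|^2)^{1/2}I_k(f)\lesssim\sigma_k$.*

*Proof.* Take any noise with a $W^{1,1}$ density and any vectors $a,v$ with $\langle a,v\rangle\ne0$. The density $\varrho$ of $\langle a,Z\rangle$ satisfies $2\max\varrho\le\int|\varrho'|\le\mathbb E|\xi_v|/|\langle a,v\rangle|$. A density bounded by $M$ has first absolute moment at least $1/(4M)$. Hence
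$$\mathbb E|\langle a,Z\rangle|\cdot\mathbb E|\xi_v|\ge\tfrac12|\langle a,v\rangle|.\tag{5}$$
In particular, $\sigma_k\ge r/2$.

Choose $f_0$ of size $1$ with $I_k(f_0)\le2\sigma_k$. The density proportional to $f_0(y)e^{-\|y\|}$ has normalizing constant at least $1/e$. Its second moment is therefore at most $4/e$, and its $I_k$ is at most $e^{1/k}I_k(f_0)+r\lesssim\sigma_k$. Convolve it with a small Gaussian. ∎

*Choice of coordinates.* The minimum defining $\gamma_s$ is attained: after normalizing $\alpha(T)=1$, a bound on the objective bounds $T^{-1}$. Neither $\sigma_k$ nor $\gamma_s$ changes under a linear change of coordinates, so we may assume that the minimizer is the identity $I$.

First-order optimality says that $H=0$ minimizes the convex function
$$H\mapsto\frac{\alpha(I+H)}{\alpha(I)}+\frac{\beta(I-H^\top)}{\beta(I)} .$$
Taking subgradients, we obtain a matrix $A$ with $\operatorname{tr}A=1$ and
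$$\langle A,U\rangle\le\frac{\alpha(U)}{\alpha(I)},\qquad\langle A^\top,U\rangle\le\frac{\beta(U)}{\beta(I)}\qquad\text{for all }U.\tag{6}$$
For orthogonal $O$ we have $\alpha(O)=\alpha(I)$, so $\langle A,O\rangle\le\operatorname{tr}A$. Thus the trace norm of $A$ equals its trace, and $A$ is symmetric positive semidefinite. We work in an orthonormal basis in which $A=\operatorname{diag}(a_i)$.

*Coupling with a Gaussian.* Let $Z$ be the noise of Lemma 7. Given $Z_1,\dots,Z_{i-1}$, let $\Psi_i$ be the increasing map that takes the conditional law of $Z_i$ to $N(0,1)$. Put $W_i=\Psi_i(Z_i)$. This is the Knothe–Rosenblatt coupling, and $W$ is standard Gaussian.

The score of the conditional law of $Z_i$ is $\mathbb E[\xi_i\mid Z_1,\dots,Z_i]$. Since $Z$, $\xi$ and $W$ are square integrable and $\Psi_i$ is monotone, one-dimensional integration by parts gives
$$\mathbb E[\xi_iW_i]=\mathbb E\,\Psi_i'(Z_i),\qquad\mathbb E[Z_iW_i]=\mathbb E\,\frac1{\Psi_i'(Z_i)} .$$
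By Cauchy–Schwarz, the product of these two numbers is at least $1$. Put $U_1=\mathbb E[ZW^\top]$ and $U_2=\mathbb E[\xi W^\top]$. A second application of Cauchy–Schwarz gives $\langle A,U_1\rangle\langle A,U_2\rangle\ge(\sum_ia_i)^2=1$. By (6),
$$\gamma_s\le\alpha(U_1)\beta(U_2).$$

*Bounding the two factors.* We use Pisier's $K$-convexity inequality [30, Ch. 2]. For any seminorm $N$ on $\mathbb R^d$ and any square-integrable random vector $Y$ defined jointly with $W$, it states that
$$\Big(\mathbb E\,N\big(\mathbb E[YW^\top]\,W\big)^2\Big)^{1/2}\lesssim\log(2d)\,\big(\mathbb E\,N(Y)^2\big)^{1/2}.$$
Apply it to $Z$ with $N=\|\cdot\|$, and to $\xi$ with $N=\max_{v\in S}|\langle v,\cdot\rangle|$. For $S\subset\mathbf K$ with $|S|\le s$,
$$\big(\mathbb E\max_{v\in S}\xi_v^2\big)^{1/2}\le s^{1/k}I_k(f)\le eI_k(f).$$
Lemma 7 now gives $\gamma_s\lesssim\log^2(2d)\,\sigma_k$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

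By Thm. 2 and scaling, it suffices to estimate $\sigma_k$ for $k=2+\log s$ and $r=1$.

*General norms.* The density proportional to $e^{-\|y\|}$, from [14], has size $d$ and satisfies $|\xi_v|\le1$ on $\mathbf K$. So $\sigma_k\le d$.

For the lower bound we use the inequality of Latała and Nayar [31, Thm. 1]. For any random vector $\xi$ in $\mathbb R^d$ and $k\ge2$,
$$\Big(\mathbb E\sup_{v\in\mathbf K}|\xi_v|^k\Big)^{1/k}\le2\sqrt e\,\sqrt{\frac{d+k}k}\ \sup_{v\in\mathbf K}\big(\mathbb E|\xi_v|^k\big)^{1/k}.$$
For the noise of Lemma 7, integration by parts and Cauchy–Schwarz give
$$d=\mathbb E\langle Z,\xi\rangle\le\mathbb E\Big[\|Z\|\sup_{v\in\mathbf K}|\xi_v|\Big]\lesssim\sqrt{\frac{d+k}k}\,\sigma_k .$$
Thus $\sigma_k\gtrsim\sqrt{d\kappa}$. This proves the lower bound in (1) for $p\ge2$, and all of (1) when $k\ge d$. From now on, assume $k<d$.

*Lower bound for $p\le2$.* Let $j=\lfloor k\rfloor$. On any $j$ coordinates, the $2^j$ vectors with entries $\pm j^{-1/p}$ lie in $\mathbf K$. The expected maximum of $\xi_v$ over these vectors is at most $2^{j/k}I_k(f)\le2I_k(f)$. Averaging over the choice of coordinates gives
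$$j^{1-1/p}d^{-1}\,\mathbb E\|\xi\|_1\le2I_k(f).$$
By (5) and Cauchy–Schwarz, $\mathbb E\|\xi\|_1\cdot\mathbb E\|Z\|_1\ge d^2/2$. Since $\|Z\|_1\le d^{1-1/p}\|Z\|_p$, we get $\sigma_k\gtrsim d^{1/p}k^{1-1/p}$.

*Upper bound for $p\le2$.* Take independent coordinates with density proportional to $e^{-|z|^p/p}$. The size is at most $d^{1/p}$, and $|\xi_i|=|Z_i|^{p-1}$.

The inequality $|t||z|^{p-1}\le|z|^p/4+4|t|^p$ gives $\mathbb Ee^{|t\xi_i|}\le2e^{4|t|^p}$. For $|t|\le1$, symmetry gives $\mathbb Ee^{t\xi_i}\le1+t^2\,\mathbb E\cosh\xi_i$. Hence $\log\mathbb Ee^{t\xi_i}\lesssim|t|^p$ for all $t$, and so $\log\mathbb Ee^{t\xi_v}\lesssim|t|^p$ for $v\in\mathbf K$. Using $|x|^k\le(k/t)^ke^{t|x|}$ with $t=k^{1/p}$, we obtain $I_k\lesssim k^{1-1/p}$.

*Upper bound for $2\le p\le4$.* Standard Gaussian noise has size $\lesssim d^{1/p}$ and $I_k\le\sqrt k\,d^{1/2-1/p}$.

*Upper bound for $p\ge4$.* Take independent coordinates with density proportional to $(1-z^2)_+^5$. This noise satisfies the hypotheses of Lemma 6, has size at most $d^{1/p}$, and has $\mathbb E\xi_i^4\lesssim1$.

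Let $S$ consist of at most $s$ vectors with $\sum_iv_i^4\le d$, and hence $\sum_iv_i^2\le d$. Split each term $v_i\xi_i$ according to whether its absolute value exceeds a threshold $t$. For every $v\in S$, the large terms sum to at most
$$\sum_i\frac{v_i^2\xi_i^2}t\le\frac{d+\sum_i\xi_i^4}{2t}.$$
The small terms are independent and symmetric, so their sum $X_v$ satisfies $\log\mathbb Ee^{X_v/t}\lesssim d/t^2$. Therefore
$$\mathbb E\max_{v\in S}\xi_v\lesssim t\log s+d/t\lesssim\sqrt{d\log s}$$
for $t=\sqrt{d/\log s}$.

Every $v\in d^{1/p}\mathbf K$ has $\sum_iv_i^4\le d$. By Lemma 6, the regret of this noise is $\lesssim d^{-1/p}\sqrt{d\log s}$. Rescaling gives $\Delta_{\rm loc}(s,\epsilon)\lesssim\sqrt{d\log s}/\epsilon$. This completes the proof of Thm. 4. ∎

*Proof of Corollary 1.* A ball of radius $r$ meets at most $2s$ secret values. So the additive noise for $2s$ values in dimension $d+1$ gives the upper bound.

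Conversely, some interval of length $r$ contains points $u_1,\dots,u_s$ with distinct secrets. The product of these points with any $\ell_p$ ball of radius $r/2$ in $\mathbb R^d$ lies in one set $\mathbf B_y$. Restrict a mechanism to the inputs $(u_g,x)$, and discard its first output coordinate. The result is a mechanism for the model of §V-A with radius $r/2$, and it has no larger regret or distortion. Thm. 4 applies to it. ∎

## Appendix E. Proof of Proposition 1

*Upper bound.* Add Laplace noise of scale $2r/\epsilon$ to each entry. For $\theta\in\mathbf B_y$, the output density is at most $e^\epsilon$ times the output density for input $y$. So the local SML is at most $\epsilon$. Rounding to the nearest histogram in $\ell_1$ gives distortion at most $\min\{1,2dr/\epsilon\}$.

*Lower bound.* Form $m=\lfloor(d-2)/2\rfloor$ disjoint pairs from categories $3,\dots,d$. Let $n\asymp1/\epsilon$ be the largest odd integer with $n(e^\epsilon-1)\le2/3$, and set
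$$\ell=\min\{\lfloor(\tau-1)/m\rfloor,\ n(\lfloor r\tau\rfloor-1)\}.$$
For $\omega\in\{0,1\}^m$, place $\ell$ records in the category of pair $j$ selected by $\omega_j$, for each $j$. Place $\sum_j\omega_j\bmod2$ records in category 1, and the remaining records in category 2.

Two such histograms that differ in one bit of $\omega$ are joined by a path of $n$ steps. Each step toggles the count of category 1 and moves at most $\lfloor r\tau\rfloor-1$ records within the pair. Consecutive histograms have different secrets and lie in a common ball $\mathbf B_y$, so their output laws are within TV distance $e^\epsilon-1$. The output laws at the two ends are therefore within TV distance $2/3$.

Draw $\omega$ uniformly, and estimate $\omega_j$ by the heavier category of pair $j$ in the output. As in Assouad's lemma, each estimate is wrong with probability at least $1/6$. Each wrong estimate contributes at least $\ell/(2\tau)$ to the TV error. The distortion is therefore at least $m\ell/(12\tau)\asymp\min\{1,dr/\epsilon\}$. ∎
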